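# A Short Proof of the Guarantees for Active Learning with Disagreement Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short proof of the generalization and label complexity bounds for IWAL-D and IZOOM, the active learning algorithms of Cortes et al. (2019b). It uses a single one-sided concentration lemma, obtained by clipping loss differences at the query probability. The lemma contains no disagreement term, and it yields sharper bounds for the same algorithms. One clause of the published IZOOM theorem, the risk bound for a newly sampled hypothesis, is false for some admissible losses. We give a counterexample, prove that clause for a class containing the logistic and hinge losses, and prove a corrected form for all admissible losses.

## 1. Introduction

Labels are often the expensive part of a learning problem. An on-line active learner sees a stream of unlabeled points and chooses which labels to pay for. Its analysis must bound both the error of the final predictor and the number of labels requested.

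A standard strategy, going back to Cohn et al. (1994), keeps a set of plausible hypotheses and requests labels where they disagree. Hanneke (2007) introduced the disagreement coefficient to bound the label complexity of such methods. The IWAL algorithm of Beygelzimer et al. (2009) extended the strategy to general losses through importance weighting. Finer martingale analyses were later given for other query or pruning rules (Beygelzimer et al., 2010; Huang et al., 2015; Cortes et al., 2019a). Recently, Futami and Fujisawa (2026) obtained information-theoretic bounds in expectation when the query probabilities are bounded below.

Cortes et al. (2019b) proposed two refinements of IWAL. IWAL-D prunes with a threshold that depends on the average disagreement between hypotheses. IZOOM also replaces the pruned hypotheses with convex combinations of the survivors. Their proofs, the only ones we know of for these algorithms, use a separate concentration lemma for each. The hard part is the lemma for IZOOM. It splits each increment into three terms and bounds the sum using two shifted martingales, each normalized by a disagreement value.

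Two observations remove most of this work. First, Hoeffding's inequality depends only on the length of the range of an increment. Centering does not change that length, so no normalization is needed. Second, a lower approximation of a loss difference remains one after it is clipped at the query probability. One martingale per pair of elements of a finite cover then handles every hypothesis the algorithm can create.

The ingredients have precedents. The outline of the argument is that of Beygelzimer et al. (2009). The cover, the shift by $2\epsilon$, the convex hull property (1) and the use of the distance $\rho$ come from Cortes et al. (2019b). Truncation is familiar in importance sampling (Ionides, 2008), although here it occurs only in the analysis. We prove every step, including the form of Hoeffding's inequality that we use.

Section 2 fixes notation, and Section 3 recalls the algorithms and the published claims. Section 4 states the concentration lemma and Section 5 the guarantees. The complete proof is in Appendix A. Appendix B contains counterexamples, which the proof does not use.

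## 2. Preliminaries

Examples $(x_t,y_t)$, $t\in[T]$, are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. Hypotheses map $\mathcal X$ to $\mathcal Z\subseteq\mathbb R$, and the initial hypothesis set $\mathcal H$ is finite. The loss $\ell(z,y)$ takes values in $[0,1]$. Write $\ell_h(x,y)=\ell(h(x),y)$ and

$$R(h)=\mathbb E_{\mathcal D}[\ell_h],\qquad \rho(f,g)=\mathbb E_{\mathcal D}|\ell_f-\ell_g|,$$

$$\mathcal L(z,z')=\max_y|\ell(z,y)-\ell(z',y)|,\qquad \mathcal L(f,g)=\mathbb E_x\big[\mathcal L(f(x),g(x))\big].$$

Both forms of $\mathcal L$ are at most $1$ and obey the triangle inequality. The *width* of a set $S$ of hypotheses at $x$ is $w_S(x)=\max_{f,g\in S}\mathcal L(f(x),g(x))$.

IZOOM assumes that the loss is *admissible*: $\mathcal Z$ is an interval and $\ell(z,y)=\phi(yz)$, with $\phi$ non-increasing, convex and 1-Lipschitz. Then $\ell(\cdot,y)$ is monotone, so the loss of a convex combination lies between the smallest and largest losses of its components. Hence

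$$w_{\operatorname{conv}(S)}=w_S. \tag{1}$$

## 3. Background on the IWAL-D and IZOOM Algorithms

The two algorithms can be described together using the following parameters.

| | $\epsilon$ | $\mathcal G$ | $\Delta_t$ |
|---|---|---|---|
| IWAL-D | $0$ | $\mathcal H$ | $\sqrt{(2/t)\log(2t(t+1)\lvert\mathcal G\rvert^2/\delta)}$ |
| IZOOM | $1/T$ | a smallest sup-norm $\epsilon$-cover of $\operatorname{conv}(\mathcal H)$ | $\sqrt{(2/t)\log(4T\lvert\mathcal G\rvert^2/\delta)}$ |

Start with $\mathcal H_1=\mathcal H$. At round $t$, let $p_t(x)=\min\{1,w_{\mathcal H_t}(x)+4\epsilon\}$ and $p_t=p_t(x_t)$. The learner draws $Q_t\sim\mathrm{Bernoulli}(p_t)$ and requests $y_t$ if $Q_t=1$. With the convention $0/0=0$, define

$$L_t(h)=\frac1t\sum_{s=1}^t\frac{Q_s}{p_s}\,\ell_h(x_s,y_s),\qquad \widehat h_t=\operatorname*{argmin}_{h\in\mathcal H_t}L_t(h),$$

breaking ties in a fixed order. (The factor $1/t$ and the cap $p_t\le1$ are implicit in the original paper.) The update first prunes $\mathcal H_t$ to

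$$\mathcal H'_{t+1}=\{h\in\mathcal H_t: L_t(h)-L_t(\widehat h_t)\le\sigma_t(h)\},\qquad \sigma_t(h)=\big(1+\mathcal L(h,\widehat h_t)+4\epsilon\big)\Delta_t+4\epsilon .$$

IWAL-D sets $\mathcal H_{t+1}=\mathcal H'_{t+1}$. IZOOM also adds, for each discarded hypothesis, a *new* hypothesis $\lambda\widehat h_t+(1-\lambda)g$. Here $\lambda$ is uniform on $[0,1]$, and the *parent* $g\in\mathcal H'_{t+1}$ is a random survivor, different from $\widehat h_t$ when possible. Both algorithms return $\widehat h_T$.

The published proofs apply the update at every round, whereas the pseudocode defines it only when $Q_t=1$. We cover both schedules. For IWAL-D they coincide, since a round without a label leaves $tL_t$ unchanged and increases $t\Delta_t$.

Let $h_t^*$ be any minimizer of $R$ over $\mathcal H_1\cup\dots\cup\mathcal H_t$, and let $R_t^*=R(h_t^*)$. The disagreement coefficient $\theta_t$ is the least number such that, for all $r>0$,

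$$\mathbb E_x\Big[\max_{h\in\mathcal H_t:\ \rho(h,h_t^*)\le r}\mathcal L(h(x),h_t^*(x))\Big]\le\theta_t\, r .$$

Replacing $\mathcal H_t$ by a larger set, such as $\mathcal H$ for IWAL-D, can only increase this coefficient.

Put $B_t(h)=\big(2+\mathcal L(h,\widehat h_t)+\mathcal L(h,h_t^*)+8\epsilon\big)\Delta_t+8\epsilon$. In this notation, Theorems 3 and 4 of Cortes et al. (2019b) assert that, with probability at least $1-\delta$, for all $t\in[T]$:

- **(A)** $h_t^*\in\mathcal H_t$;
- **(B)** $R(h)\le R_t^*+B_t(h)$ for all $h\in\mathcal H_{t+1}$;
- **(C)** $R(\widehat h_T)\le R_T^*+\big(1+\mathcal L(\widehat h_T,h_T^*)+4\epsilon\big)\Delta_T+4\epsilon$;
- **(D)** $\mathbb E[p_{t+1}\mid\mathcal F_t]\le2\theta_t\big[2R_t^*+\max_{h\in\mathcal H_{t+1}}B_t(h)\big]+4\epsilon$.

Here $\mathcal F_t$ is generated by the examples and random choices of the first $t$ rounds.

## 4. Concentration Using Clipped Differences

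This section states the only probabilistic estimate in the proof. It holds for both algorithms and both schedules.

**Lemma 1.** *With probability at least $1-\delta$, for all $t\in[T]$ and all $f,g\in\mathcal H_t\cup\mathcal H_{t+1}$,*

$$R(f)-R(g)\le L_t(f)-L_t(g)+\Delta_t+4\epsilon .$$

Lemmas 1 and 3 of Cortes et al. (2019b) have $(1+\mathcal L(f,g)+4\epsilon)\Delta_t$ in place of $\Delta_t$. Their extra factor is a bound on the absolute value of a centered increment.

Clipping also deals with the dependence of $\mathcal H_t$ on the data. The clipped increments lie in $[-1,1]$ for every pair in $\mathcal G$, whichever hypotheses survive. The union bound therefore runs over a fixed family, and $f$ and $g$ enter only afterwards, through a pointwise inequality.

## 5. Guarantees for IWAL-D and IZOOM

The guarantees follow deterministically from Lemma 1. One clause needs an additional definition. Call a loss *balanced* if, for some $c>0$,

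$$\tfrac c2|z-z'|\le\mathcal L(z,z')\le c|z-z'|\qquad\text{for all }z,z'\in\mathcal Z .$$

The logistic and hinge losses, which are the two examples given for IZOOM by its authors, are balanced. Indeed, both are 1-Lipschitz, and for both the function $\phi(-z)-\phi(z)$ has slope at least $1$, which gives $|z-z'|\le2\mathcal L(z,z')$. Rescaling the loss to $[0,1]$ changes only $c$.

**Theorem 1.** *Run IWAL-D with any loss, or IZOOM with any admissible loss, and put*

$$b_t(h)=\sigma_t(h)+\Delta_t+4\epsilon=\big(2+\mathcal L(h,\widehat h_t)+4\epsilon\big)\Delta_t+8\epsilon .$$

*With probability at least $1-\delta$, statements (a) and (c) hold for all $t\in[T]$, and statements (b) and (d) hold for all $t\in[T]$ at which the update is applied.*

- **(a)** *$h_t^*\in\mathcal H_t$.*
- **(b)** *Every $h\in\mathcal H'_{t+1}$ satisfies $R(h)\le R_t^*+b_t(h)$. A new hypothesis $h$ with parent $g$ satisfies $R(h)\le R_t^*+b_t(g)$. If the loss is balanced, it also satisfies $R(h)\le R_t^*+b_t(h)$.*
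- **(c)** *$R(\widehat h_t)\le R_t^*+\Delta_t+4\epsilon$.*
- **(d)** *$\mathbb E[p_{t+1}\mid\mathcal F_t]\le2\theta_t\big[2R_t^*+\max_{h\in\mathcal H'_{t+1}}b_t(h)\big]+4\epsilon$.*

Since $b_t\le B_t$, Theorem 1 contains the whole published theorem for IWAL-D. For IZOOM it gives (A), (C) and (D) under the original assumptions, and it gives (B) except for new hypotheses under an unbalanced loss. We do not prove (B) in that remaining case, because there it can fail.

**Proposition 1.** *There are an admissible loss, a distribution, a set of three hypotheses and values of $T$ and $\delta$ for which IZOOM violates (B) with probability greater than $\delta$, under either schedule.*

The published argument bounds the risk of a new hypothesis $h$ by the largest risk of a survivor. It then evaluates $B_t$ at $h$ instead of at that survivor, and this is the step that fails.

The reference to update rounds in Theorem 1 is also necessary. If IZOOM skips an update and keeps $\mathcal H_{t+1}=\mathcal H_t$, the bounds from the last update still describe that set. They need not hold with the newer benchmark $R_t^*$, as Appendix B shows.

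Finally, the proof applies equally to the constant threshold $\sigma_t=\Delta_t+4\epsilon$. Then $b_t=2\Delta_t+8\epsilon$ does not depend on $h$, and (B) holds at every update for every admissible loss. The published bounds can therefore be attained without computing the disagreement graph.

## 6. Conclusion

One application of Hoeffding's inequality to clipped loss differences yields the generalization and label complexity bounds of both IWAL-D and IZOOM in sharper form. The risk bound for a newly sampled hypothesis holds as published for the logistic and hinge losses. For a general admissible loss, it holds when evaluated at the parent.

## A. Proofs

We use the following classical inequality (Hoeffding, 1963; Azuma, 1967). If $X_s\in[-1,1]$ is $\mathcal F_s$-measurable and $m_s=\mathbb E[X_s\mid\mathcal F_{s-1}]$, then for $a>0$,

$$\mathbb P\Big(\frac1t\sum_{s=1}^t(m_s-X_s)>a\Big)\le e^{-ta^2/2}. \tag{2}$$

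To see this, note that $a\mapsto\log\mathbb E[e^{a(m_s-X_s)}\mid\mathcal F_{s-1}]$ and its derivative vanish at $0$. Its second derivative is the variance of $X_s$ under a tilted law, hence at most $1$. The function is thus at most $a^2/2$. Successive conditioning gives $\mathbb E\,e^{a\sum_s(m_s-X_s)}\le e^{ta^2/2}$, and Markov's inequality gives (2).

**Proof of Lemma 1.** For each pair $u,v\in\mathcal G$, define

$$D_s(x,y)=\ell_u(x,y)-\ell_v(x,y)-2\epsilon\quad\text{clipped to }[-p_s(x),p_s(x)],\qquad X_s=\frac{Q_s}{p_s}D_s(x_s,y_s).$$

Then $X_s\in[-1,1]$. The function $D_s$ is determined by $\mathcal F_{s-1}$, so $m_s=\mathbb E_{\mathcal D}[D_s]$. Both choices of $\Delta_t$ satisfy $|\mathcal G|^2\sum_{t\le T}e^{-t\Delta_t^2/2}\le\delta$. By (2), with probability at least $1-\delta$, we have $\frac1t\sum_{s\le t}(m_s-X_s)\le\Delta_t$ for all pairs $u,v$ and all $t\in[T]$.

On this event, take $f,g\in\mathcal H_t\cup\mathcal H_{t+1}$, and choose $u,v\in\mathcal G$ within $\epsilon$ of $f,g$ respectively. For IWAL-D, take $u=f$ and $v=g$. With $d=\ell_f-\ell_g$, we have pointwise

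$$d-4\epsilon\le\ell_u-\ell_v-2\epsilon\le d .$$

For $s\le t$, both $f$ and $g$ lie in $\mathcal H_s$ (IWAL-D) or in $\operatorname{conv}(\mathcal H_s)$ (IZOOM). Hence $|d(x,y)|\le p_s(x)$, using (1) in the second case. Clipping therefore moves the middle term toward $d$ without passing it, so $d-4\epsilon\le D_s\le d$. Consequently,

$$R(f)-R(g)-4\epsilon\ \le\ \frac1t\sum_{s=1}^t m_s\ \le\ \frac1t\sum_{s=1}^tX_s+\Delta_t\ \le\ L_t(f)-L_t(g)+\Delta_t.\qquad\square$$

**Proof of Theorem 1.** Work on the event of Lemma 1.

*(a)* If $h$ is discarded at a round $s<t$, then $L_s(h)-L_s(\widehat h_s)>\Delta_s+4\epsilon$. Lemma 1 gives $R(\widehat h_s)<R(h)$, so $h\ne h_t^*$.

*(c)* By (a), $L_t(\widehat h_t)\le L_t(h_t^*)$. Lemma 1 thus gives, for all $h\in\mathcal H_t\cup\mathcal H_{t+1}$,

$$R(h)-R_t^*\le L_t(h)-L_t(\widehat h_t)+\Delta_t+4\epsilon. \tag{3}$$

Take $h=\widehat h_t$.

*(b)* For $h\in\mathcal H'_{t+1}$, insert the pruning rule into (3). For $h=\lambda\widehat h_t+(1-\lambda)g$, convexity gives $L_t(h)-L_t(\widehat h_t)\le(1-\lambda)\sigma_t(g)$, so (3) yields the bound $b_t(g)$.

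If the loss is balanced, let $\gamma=\mathcal L(g,\widehat h_t)\le1$. Then $\mathcal L(h,g)\le c\lambda\,\mathbb E_x|g(x)-\widehat h_t(x)|\le2\lambda\gamma$, and the triangle inequality gives

$$1+\mathcal L(h,\widehat h_t)\ge1+(1-2\lambda)\gamma\ge(1-\lambda)(1+\gamma).$$

Thus $(1-\lambda)\sigma_t(g)\le\sigma_t(h)$, and (3) yields the bound $b_t(h)$.

*(d)* Let $r=2R_t^*+\max_{h\in\mathcal H'_{t+1}}b_t(h)$. Since losses are nonnegative, (b) gives $\rho(h,h_t^*)\le R(h)+R_t^*\le r$ for all $h\in\mathcal H'_{t+1}\subseteq\mathcal H_t$. By (1), new hypotheses do not increase the width, so

$$p_{t+1}(x)\le w_{\mathcal H'_{t+1}}(x)+4\epsilon\le2\max_{h\in\mathcal H'_{t+1}}\mathcal L(h(x),h_t^*(x))+4\epsilon .$$

The expectation of the right-hand side over $x$ is at most $2\theta_tr+4\epsilon$. $\square$

## B. Counterexamples

In both examples $\mathcal X$ is finite, every label is $+1$, and a hypothesis is written as its vector of predictions.

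**Proof of Proposition 1.** Let $\phi(z)=\max\{0,-99-z\}$ on $\mathcal Z=[-100,100]$. Let $\mathcal X=\{e_1,e_2\}$, where $e_2$ has probability $q=0.021$. Take $T$ to be a large multiple of $50$, and put $a_t=0.01\sqrt{T/t}$. Define $\beta$ by $\beta=(1+\beta+4\epsilon)a_{T-1}+4\epsilon$, so that $\beta\to1/99$ as $T\to\infty$. The hypotheses are

$$h_0=(0,-99),\qquad h_1=(100,-100),\qquad h_2=(-99-\beta,\,-99-\beta).$$

Their loss vectors are $(0,0)$, $(0,1)$ and $(\beta,\beta)$. Choose $\delta=4T|\mathcal G|^2e^{-T/20000}$, which makes $\Delta_t=a_t$. Since $|\mathcal G|=O(T^2)$, we have $\delta=O(T^5e^{-5\cdot10^{-5}T})$.

At both points, $\mathcal L(h_0(x),h_1(x))=1$. Every label is therefore requested while $h_0$ and $h_1$ survive, and the two schedules agree. Also, $\mathcal L(h_2,h_0)=\beta\le\mathcal L(h_2,h_1)$.

*The violation.* Let $K_t$ count the occurrences of $e_2$ up to round $t$. Let $E$ be the event that $K_t\le t/50$ for all $t\le T$, with equality at $T$. On $E$, we have $L_t(h_0)=0$ and $L_t(h_1)\le0.02\le2\Delta_t$, so $h_0$ and $h_1$ always survive. Moreover, $\widehat h_T=h_T^*=h_0$, and by the choice of $\beta$, $h_2$ is discarded exactly at round $T$. It is replaced by

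$$h=\lambda h_0+(1-\lambda)h_1=(100(1-\lambda),\,-100+\lambda).$$

Suppose that $\lambda\in[0.01,0.02]$. At $e_1$, both $h$ and $h_0$ then have zero loss for either label. Hence

$$R(h)=\mathcal L(h,h_0)=(1-\lambda)q\ge0.02058 .$$

Statement (B) would give $R(h)\le(2+2R(h))/100+O(1/T)$, that is, $R(h)\le1/49+O(1/T)$. Since $1/49<0.0205$, this is false for large $T$.

*Its probability.* Any sequence with $K_T=T/50$ has a cyclic shift in $E$: start just after a maximum of $K_t-t/50$. This is the cycle argument of Dvoretzky and Motzkin (1947). It gives $\mathbb P(E)\ge\mathbb P(K_T=T/50)/T$.

The standard binomial estimate (Cover and Thomas, 2006, Theorem 11.1.4) states that $\mathbb P(K_T=T/50)\ge e^{-T\kappa}/(T+1)$, where $\kappa$ is the relative entropy of $\mathrm{Bernoulli}(0.02)$ with respect to $\mathrm{Bernoulli}(q)$. From $\log z\le z-1$,

$$\kappa\le\frac{(q-0.02)^2}{q(1-q)}<4.9\cdot10^{-5}.$$

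Thus (B) fails with probability at least $e^{-4.9\cdot10^{-5}T}/(100\,T(T+1))$, which exceeds $\delta$ for large $T$. $\square$

**Rounds without an update.** Suppose that IZOOM keeps $\mathcal H_{t+1}=\mathcal H_t$ when $Q_t=0$. We show that (B) and (D) can fail at such a round. Take $\phi(z)=\max\{0,-z\}$ on $[-1,1]$, three equally likely points, $\delta=0.01$, $\beta=0.001$, a large $T$, and

$$h_0=(-1,1,0),\qquad h_1=(1,-1,0),\qquad h_2=(-1,-\beta,0).$$

The risks are $1/3$, $1/3$ and $(1+\beta)/3$. Let $\tau$ be the first round at which a hypothesis is discarded. The two schedules agree up to that round.

On the event of Lemma 1, Theorem 1(b) gives $\tau<T$, because $\Delta_{T-1}\to0$. By Theorem 1(a), only $h_2$ is discarded at round $\tau$. Note that $L_\tau(h_2)\le L_\tau(h_0)+\beta$. If $\widehat h_\tau=h_0$, discarding $h_2$ therefore requires $\Delta_\tau<\beta$. If $\widehat h_\tau=h_1$, Lemma 1 gives $L_\tau(h_0)-L_\tau(h_1)\le\Delta_\tau+4\epsilon$, so discarding $h_2$ requires $\mathcal L(h_2,h_1)\Delta_\tau<\beta$. Since $\mathcal L(h_2,h_1)>1/2$, we have $\Delta_\tau<0.002$ in both cases.

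Condition on a history up to the pruning at round $\tau$ that has these properties. With probability $(1-4\epsilon)/30$, the new hypothesis has $|\lambda-\frac12|\le0.05$ and round $t=\tau+1$ requests no label. Then $R_t^*\le1/30$, so $h_0,h_1\in\mathcal H_{t+1}$ have excess risk at least $0.3$. But $B_t\le0.008+O(1/T)$, so (B) fails.

Both $h_0$ and $h_1$ are also at $\rho$-distance at least $0.3$ from $h_t^*$, and all hypotheses agree at the third point. Hence $\theta_t\le(2/3)/0.3$. The right-hand side of (D) is then at most $0.34+O(1/T)$, while its left-hand side is at least $2/3$. For large $T$, both statements therefore fail with probability greater than $0.03>\delta$.
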